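# Flattening Associative Hierarchical Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much of an associative hierarchical random field survives if its hierarchy is removed and replaced by as many flat $P^n$ Potts cliques as we like. The loss is measured by the factor within which the flat energy matches the hierarchical one on every labelling. We determine this factor asymptotically for hierarchically consistent fields with label-independent inter-layer weights and no pairwise terms within an auxiliary layer.

For sums of segmentation trees with $d$ auxiliary layers, the worst-case factor is $(2/\pi^2)d^2+O(d\log d)$. If a segment may belong to $r\ge2$ segments of the next layer, it is $\Theta(r^{d-1})$. Without a limit on overlap, three levels (pixels, segments and super-segments) can already force a factor polynomial in the number of pixels. The upper bounds hold for any number of labels. The lower bounds need only two labels, and place no limit on the size of the flat model.

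**Index Terms**—Hierarchical Random Fields, Higher-Order Potentials, Expressive Power, Hypergraph Cuts.

## 1 Introduction

There are two ways to make a random field respect the regions of an image. One is to attach a higher-order potential directly to the pixels of each region (Kohli et al, 2007, 2008). The other is to give each region a variable of its own, and to let larger regions act on those variables. The associative hierarchical random field (AHRF) of Ladický et al (2014) takes the second route. Pixels vote for the labels of segments, segments vote for the labels of super-segments, and any region may abstain by taking a free label.

Ladický et al allow any number of layers, and any overlap between segments. They also report that accuracy on their data stopped improving after three levels. This raises the question of what the hierarchy contributes. Could the same energy have been obtained, nearly enough, from a sufficiently large collection of ordinary cliques?

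### 1.1 Flattening a Hierarchy

We call an energy *flat* if it is a sum of $P^n$ Potts potentials on sets of pixels. The *flattening factor* of an energy $E$ is the least $\rho$ for which some flat $H$ satisfies $H\le E\le\rho H$ on all labellings. These inequalities survive the addition of any non-negative data term to both energies. Thus, whatever the image, an optimal labelling of the flat model is within a factor $\rho$ of optimal for the hierarchy.

The cliques of $H$ need not be segments of the hierarchy, and there may be exponentially many of them. A large flattening factor therefore identifies behaviour that no number of additional segmentations can reproduce.

### 1.2 Overview of our Results

We study hierarchically consistent fields whose inter-layer weights do not depend on the label, and whose auxiliary layers have no internal edges. For these fields we show:

1) **Trees gain quadratically from depth.** With $d$ auxiliary layers, the worst flattening factor is asymptotic to $2d^2/\pi^2$. With three levels ($d=2$) it is less than 5.

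2) **Overlapping hierarchies gain exponentially.** With up to $r\ge2$ parents per segment and $d\ge2$, the worst factor lies between $r^{d-1}$ and $6.25\,r^{d-1}$.

3) **Overlap is expensive to simulate.** Some three-level fields on $n$ pixels have flattening factor $n^{\Omega(1)}$. Sums of trees need depth $n^{\Omega(1)}$ to approximate them within a constant.

Two effects produce the quadratic law. A clique that imitates a high-level variable loses some information at every layer it passes through. In addition, the cliques that imitate different layers compete for the weight of the same edges. The best division of this weight solves an eigenvalue problem, which is the source of the constant $2/\pi^2$.

## 2 Flat and Hierarchical Random Field Formulations

Let $\mathcal V$ be a set of $n$ pixels, let $\mathcal L$ be a finite set of at least two labels, and let $\mathbf x\in\mathcal L^{\mathcal V}$ be a labelling. We write $[\cdot]$ for the indicator of a statement.

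### 2.1 The $P^n$ Potts Model

A $P^n$ Potts potential on a non-empty clique $e\subseteq\mathcal V$ costs $\gamma_e^l$ if all of $e$ takes label $l$, and $\gamma_e^{\max}$ otherwise, where $0\le\gamma_e^l\le\gamma_e^{\max}$. A flat energy is a finite sum of such potentials. Non-negative unary and pairwise Potts terms on pixels are already flat, so we omit them below.

### 2.2 Hierarchical Random Fields

A field of *depth* $d$ has layers $\mathcal S_0=\mathcal V,\mathcal S_1,\dots,\mathcal S_d$. Each auxiliary variable $c\in\mathcal S_j$, $j\ge1$, has a non-empty set of children $u\in\mathcal S_{j-1}$. It is joined to them by *level-$j$ edges* $(c,u)$ of weight $w_{cu}>0$.

The variable takes a value $y_c\in\mathcal L\cup\{L_F\}$, where $L_F$ is the free label. Its unary cost satisfies $0\le\phi_c(l)\le\phi_c(L_F)=\gamma_c$. An edge $(c,u)$ is *violated* if $y_c\ne L_F$ and $y_u\ne y_c$. With $y_v=x_v$ on pixels, the energy is

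$$E(\mathbf x)=\min_{\mathbf y}\Big(\sum_c\phi_c(y_c)+\sum_{(c,u)\text{ violated}}w_{cu}\Big).\tag{1}$$

We require *hierarchical consistency*, which makes each variable either follow the majority of its children or abstain. Following conditions (11) and (43) of Ladický et al, we impose it as

$$\gamma_c+\sum_{p\text{ parent of }c}w_{pc}<\frac{W_c}2,\qquad\text{where }W_c=\sum_{u\text{ child of }c}w_{cu}.\tag{2}$$

From now on, a *field* means an energy (1) satisfying (2). It has *overlap* $r$ if every auxiliary variable has at most $r$ parents. Pixels may have any number of parents, so overlap one covers sums of arbitrarily many segmentation trees.

The full AHRF also permits edges within an auxiliary layer, which we do not treat, and label-dependent weights. We take the weights to be label-independent, as Russell et al (2010) do. Some such restriction is needed for an upper bound. Take two labels and one segment of $n\ge4$ pixels, with $\gamma_c=1$, $\phi_c(0)=\phi_c(1)=0$, and weights $3/n$ for label 0 and $1$ for label 1. A labelling with a single 1 costs $3/n$ and its complement costs 1, but every flat $H\le E$ gives the two the same cost.

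### 2.3 The Flattening Factor

Let $\rho(E)$ be the infimum of those $\rho$ for which some flat $H$ satisfies $H\le E\le\rho H$. Let $\rho(d,r)$ be the supremum of $\rho(E)$ over fields of depth at most $d$ and overlap $r$. The following results hold for every $\mathcal L$, with absolute constants.

**Theorem 1:** For $d\ge2$,
$$\frac2{\pi^2}d^2<\rho(d,1)\le\frac2{\pi^2}d^2+O(d\log d).$$
Moreover, $2\le\rho(2,1)<5$.

**Theorem 2:** For $d,r\ge2$,
$$r^{d-1}\le\rho(d,r)\le\Big(\frac r{r-1}+\frac1{\sqrt{2r}}\Big)^2r^{d-1}.$$

The ratio of these bounds is at most $6.25$, and tends to 1 as $r$ grows.

**Theorem 3:** For infinitely many $n$ there is a field $E$ of depth two on $n$ pixels with $\rho(E)\ge n^{1/168}/9$.

These results also compare hierarchies with each other.

**Corollary 4:** Let $E'$ be a field of depth $d$, overlap one and any size, and suppose that $E'\le E\le\alpha E'$.

(i) For each $D\ge d$, a suitable tree $E$ of depth $D$ forces $\alpha\ge(1-o(1))(D/d)^2$, where $o(1)\to0$ as $d\to\infty$.

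(ii) The fields $E$ of Theorem 3 force $\alpha d^2=\Omega(n^{1/168})$.

*Proof:* Flattening $E'$ gives $\rho(E)\le\alpha\rho(d,1)$. Apply Theorems 1 and 3, noting that the lower bound of Theorem 1 is proved with a single tree. □

## 3 Relation to Previous Work

### 3.1 Approximation by Coverage Functions and Hypergraph Cuts

Devanur et al (2013) showed that coverage functions approximate truncated linear functions within the optimal factor $\mathrm e/(\mathrm e-1)$. They asked how well hypergraph cuts approximate symmetric submodular functions. Beideman et al (2022) gave constant factors for symmetrised concave linear functions, and for the symmetrised ranks of uniform and partition matroids. In our terms, these positive results concern a single auxiliary layer and two labels. We know of no earlier determination of the dependence on depth and overlap.

The same papers give lower bounds of order $n^{1/3}/\log^2n$ for arbitrary monotone and symmetric submodular functions, respectively. Such functions need not be representable by graph cuts (Živný et al, 2009), so these bounds do not answer our question. Theorem 3 has a much smaller exponent, but it holds for an explicit three-level field.

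### 3.2 Deep Submodular Functions

Bilmes and Bai (2017) proved that networks of concave functions represent strictly more set functions with each additional layer. Their result concerns exact representation. Their model also differs from ours: a unit passes its output to every parent, whereas in the flow description of Section 5.1 a variable and its ancestors must share what arrives from below.

### 3.3 Steiner Tree Relaxations

Several of our tools come from network design. The sampling of Section 4 adapts the rounding of Garg et al (2000), and its analysis follows the resistance method of Lyons (1992). Critical branching processes were used for lower bounds by Halperin et al (2007). These ideas account for a loss linear in the depth. What we add is the competition between layers, and its matching analysis from above and below.

Section 5.4 uses a product version of the set systems of Zosin and Khuller (2002) and Li and Laekhanukit (2022), including the latter's division of terminals by intersection size. Their bounds apply to trees inside a given network. Our cliques are arbitrary sets, so a further packing argument is needed.

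## 4 Flattening with Random Cliques

In this section we prove the upper bounds. We first show that auxiliary variables can be charged one at a time, and then replace each of them by a random clique.

Two elementary facts are used here and in Section 5. First, $1/y\le\coth y\le1/y+y/3$ for $y>0$, which gives

$$\frac1z+\frac12\le\frac1{1-\exp(-z)}\le\frac1z+\frac12+\frac z{12}\qquad(z>0).\tag{3}$$

Second, the $d\times d$ matrix with entries $\min(j,k)$ has largest eigenvalue

$$\Lambda_d=\frac1{4\sin^2\big(\pi/(4d+2)\big)},\qquad\text{so that}\qquad\frac{4d^2}{\pi^2}<\Lambda_d=\frac{4d^2}{\pi^2}+O(d).\tag{4}$$

Indeed, its inverse is tridiagonal, with diagonal $(2,\dots,2,1)$ and adjacent entries $-1$. The inverse has the positive eigenvector $\sin(j\pi/(2d+1))$, with eigenvalue $1/\Lambda_d$.

### 4.1 Separating the Auxiliary Variables

Fix $\mathbf x$. For a pixel $v$, let $f_v(l)=0$ if $x_v=l$, and $f_v(l)=\infty$ otherwise. For an auxiliary variable $c$, let

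$$f_c(l)=\sum_{u\text{ child of }c}\min\big(w_{cu},f_u(l)\big),\qquad E_c=\min\Big(\gamma_c,\ \min_{l\in\mathcal L}\big(\phi_c(l)+f_c(l)\big)\Big).$$

**Lemma 5:** $E(\mathbf x)\le\sum_cE_c$.

*Proof:* We first show that $f_c(l)+f_c(l')\ge W_c$ for $l\ne l'$. Each child $u$ satisfies $f_u(l)+f_u(l')\ge w_{cu}$. This is clear for pixels, and otherwise follows from induction and (2). Hence each child contributes at least $w_{cu}$ to $f_c(l)+f_c(l')$. In particular, at most one label has $f_c(l)<W_c/2$.

Call $c$ a *seed* if $E_c<\gamma_c$, and let $l_c$ attain $E_c$. Mark $(c,l_c)$ for every seed. Whenever $(c,l)$ is marked and a child $u$ has $f_u(l)<w_{cu}$, mark $(u,l)$ too. A marked pixel pair has $x_u=l$. A marked auxiliary pair has $f_u(l)<W_u/2$ by (2), so no variable is marked with two labels. Give each auxiliary variable its marked label, or $L_F$ if it has none.

A seed pays the unary cost $\phi_c(l_c)$. Any other variable pays at most $\gamma_c=E_c$. Every violated edge is one at which the marking from some seed stops. By induction on the layer, the edges at which the marking from $(c,l)$ stops have total weight at most $f_c(l)$. Summing over the seeds proves the lemma. □

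### 4.2 Sampling the Cliques

Let $\theta_1=1$, and $\theta_i=\frac12+\frac1{6i}$ for $i\ge2$. In the next lemma, $s_{ij}$ is the share of a level-$i$ edge reserved for each path that descends to it from layer $j$.

**Lemma 6:** Let $s_{ij}>0$, for $1\le i\le j\le d$, be non-decreasing in $i$. Suppose that

$$\sum_{j\ge i}r^{j-i}s_{ij}\le1\ \text{ for all }i,\qquad\sum_{i\le j}\frac{\theta_i}{s_{ij}}\le\lambda\ \text{ for all }j.\tag{5}$$

Then $\rho(d,r)\le(\sqrt\lambda+1/\sqrt2)^2$.

*Proof:* Condition (5) implies $\lambda\ge1$. Put $\tau=\sqrt{2/\lambda}$, so that $1/\lambda\le\tau\le2$. Variables with $\gamma_c=0$ have $E_c=0$ and receive no clique. From every other $c\in\mathcal S_j$ we run two independent processes.

- A *walk* starts at $c$ and moves from $p$ to its child $u$ with probability $w_{pu}/W_p$, until it reaches a pixel.
- A *branching process* starts with one particle of mass $\tau\gamma_c$ at $c$. A particle of mass $m$ at $p\in\mathcal S_i$, $i\ge1$, sends to each child $u$ an independent Poisson number of particles, with mean $s_{ij}w_{pu}/m$. Each new particle has mass $s_{ij}w_{pu}$.

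Let $e_c$ be the set of pixels reached by either process. Let $\psi_c(\mathbf x)$ equal $\phi_c(l)$ if all of $e_c$ takes label $l$, and $\gamma_c$ otherwise. There are finitely many possible cliques, so
$$H_0=\tau\sum_c\mathbb E\,\psi_c$$
is flat.

*Bounding $H_0$ from above.* Fix a level-$i$ edge $(p,u)$. Consider a downward path that starts at $c\in\mathcal S_j$ and ends with this edge. The expected number of particles that follow it telescopes to $s_{ij}w_{pu}/(\tau\gamma_c)$. At most $r^{j-i}$ such paths start in layer $j$, so (5) gives
$$\sum_c\tau\gamma_c\Pr\big(\text{the branching process of }c\text{ uses }(p,u)\big)\le w_{pu}.$$

For the walks, let $\ell_p=\sum_c\gamma_c\Pr(\text{the walk of }c\text{ visits }p)$. Downward induction and (2) give
$$\ell_p=\gamma_p+\sum_{p'\text{ parent of }p}\ell_{p'}\frac{w_{p'p}}{W_{p'}}\le\frac{W_p}2.$$
Thus the corresponding sum for the walks is $\tau\ell_pw_{pu}/W_p\le\tau w_{pu}/2$.

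Let $\mathbf y$ attain (1). If neither process of $c$ uses a violated edge, then either $y_c=L_F$ or all of $e_c$ takes label $y_c$. In both cases $\psi_c\le\phi_c(y_c)$. Otherwise $\psi_c\le\gamma_c$. Therefore

$$H_0(\mathbf x)\le\tau\sum_c\phi_c(y_c)+\Big(1+\frac\tau2\Big)\sum_{(p,u)\text{ violated}}w_{pu}\le\Big(1+\frac\tau2\Big)E(\mathbf x).\tag{6}$$

*Bounding $H_0$ from below.* Fix $c\in\mathcal S_j$ and a label $l$, and put $R_i=\sum_{k\le i}\theta_k/s_{kj}$. A particle *succeeds* if it, or one of its descendants, lies at a pixel not labelled $l$. For a level-$i$ edge $(p,u)$ with $i\le j$, let $t_{pu}$ be $s_{ij}w_{pu}$ times the probability that a particle sent along it succeeds. We claim that

$$t_{pu}\ge\frac{\min(w_{pu},f_u(l))}{R_i}.\tag{7}$$

For $i=1$ this is an equality. For $i\ge2$, write $m=s_{ij}w_{pu}$ and $\kappa=\min(w_{pu},f_u(l))$, and assume $\kappa>0$. Poisson thinning and induction give
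$$t_{pu}=m\Big(1-\exp\Big(-\sum_{v\text{ child of }u}\frac{t_{uv}}m\Big)\Big)\ge m\big(1-\exp(-z)\big),\qquad z=\frac\kappa{mR_{i-1}}.$$
The shares are non-decreasing, so $s_{ij}R_{i-1}\ge\theta_1+\dots+\theta_{i-1}\ge i/2$, and hence $z\le2/i$. By (3),
$$\frac\kappa{t_{pu}}\le\frac\kappa m\Big(\frac1z+\frac12+\frac1{6i}\Big)\le R_{i-1}+\frac{\theta_i}{s_{ij}}=R_i.$$
This proves (7).

Now let $\kappa'=\min(\gamma_c-\phi_c(l),f_c(l))$ and $z'=\kappa'/(\lambda\tau\gamma_c)\le1/(\lambda\tau)$. By (7) and $R_j\le\lambda$, the initial particle succeeds with probability at least $1-\exp(-z')\ge z'/(1+z')$.

Condition on the walk ending at a pixel labelled $l$. Then $\psi_c=\gamma_c$ if the initial particle succeeds, and $\psi_c=\phi_c(l)$ otherwise. The conditional expectation of $\tau\psi_c$ is therefore at least
$$\frac{\tau\phi_c(l)+\kappa'/\lambda}{1+z'}\ge\frac{\phi_c(l)+\kappa'}{\lambda+1/\tau}\ge\frac{E_c}{\lambda+1/\tau}.$$
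This holds for every $l$, so Lemma 5 gives $E\le(\lambda+1/\tau)H_0$. By (6), the flat energy $H_0/(1+\tau/2)$ achieves the factor
$$(1+\tau/2)(\lambda+1/\tau)=(\sqrt\lambda+1/\sqrt2)^2.\qquad\square$$

### 4.3 Choosing the Shares

*Proof of the upper bounds in Theorem 1:* Let $\Theta_j=\theta_1+\dots+\theta_j$. Let $\lambda$ be the largest eigenvalue of the positive matrix $(\Theta_{\min(j,k)})_{j,k\le d}$, with positive eigenvector $a$. Set $s_{ij}=a_j/\sum_{k\ge i}a_k$. These shares are non-decreasing in $i$, satisfy $\sum_{j\ge i}s_{ij}=1$, and give
$$\sum_{i\le j}\frac{\theta_i}{s_{ij}}=\frac1{a_j}\sum_k\Theta_{\min(j,k)}a_k=\lambda.$$
Since $\Theta_j\le\frac j2+\frac12+\frac16\ln d$, we have $\lambda\le\Lambda_d/2+d(\frac12+\frac16\ln d)$. Lemma 6 and (4) give the general bound. For $d=2$ we have $\Theta_2=19/12$ and $\lambda=7/3$, so $\rho(2,1)\le17/6+\sqrt{14/3}<5$. □

*Proof of the upper bound in Theorem 2:* Take $s_{ij}=(r-1)/r^{d-i+1}$. As $\theta_i\le1$, condition (5) holds with $\lambda=r^{d+1}/(r-1)^2$. Apply Lemma 6, using $r^{d-1}\ge r$. □

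## 5 Graph Constructions for the Lower Bounds

Our constructions are *pure*, meaning that $\phi_c(l)=0$ for all $c$ and all $l\in\mathcal L$. In each of them, the children of a variable cover equally many pixels and have equal weights. They therefore also obey the size-proportional weighting of Ladický et al.

### 5.1 From Energies to Flows

Designate a set $V_0$ of *active* pixels, carrying at most half of $W_c$ for each $c\in\mathcal S_1$. Direct all edges upwards, treat their weights as capacities, and let each auxiliary variable $c$ absorb up to $\gamma_c$ units. The *flow function* $g(S)$ is the largest flow that can be absorbed when the pixels of $S\subseteq V_0$ are the sources.

Given weights $\mu_e\ge0$ on the non-empty sets $e\subseteq V_0$, write
$$h(S)=\sum_e\mu_e[e\cap S\ne\emptyset].$$
Let $h_k$ be the same sum restricted to $|e|>k$. We call $\mu$ a *$\rho$-cover* of $g$ if

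$$g/\rho\le h\le2g,\qquad\big(1-k^{-1/2}-\exp(-\sqrt k)\big)h_k\le g\quad\text{for all real }k\ge1.\tag{8}$$

**Lemma 7:** If $E$ is pure and $\rho>\rho(E)$, its flow function has a $\rho$-cover.

*Proof:* Let $\mathbf x^S$ give label 1 to $S\subseteq V_0$ and label 0 to all other pixels. In an optimal $\mathbf y$, a variable can take $l\in\mathcal L$ only if more than half of its child weight takes $l$. Otherwise, by (2), switching it to $L_F$ would lower the cost. By induction, all auxiliary variables take 0 or $L_F$.

The minimisation (1) is then a minimum cut problem, whose source side consists of $S$ and the variables labelled $L_F$. Hence $E(\mathbf x^S)=g(S)$.

Let $H\le E\le\rho H$ with $H$ flat. Since $H$ vanishes on constant labellings, it charges each clique its weight $\gamma^{\max}$ when the clique is split, and nothing otherwise. Let $\mu_e$ be the total weight of the cliques with at least two pixels whose intersection with $V_0$ is $e$. Then $h(S)\ge H(\mathbf x^S)\ge g(S)/\rho$.

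For the other inequalities, form $S'$ by deleting each pixel of $S$ independently with probability $\delta$. As $g$ is monotone, $\mathbb EH(\mathbf x^{S'})\le g(S)$. Consider a clique that meets $S$. If it has at least two pixels and $\delta=1/2$, it is split with probability at least $1/2$. If it has more than $k$ pixels, it is split with probability at least $1-\delta-(1-\delta)^k$. Taking $\delta=k^{-1/2}$ in the second case completes the proof. □

### 5.2 A Tree in which the Layers Compete

For positive integers $K,M,Q$, let $T(K,M,Q)$ be the tree with its root in layer $K$ and its leaves $V_0$ in layer 0, defined as follows. A node in layer $j\ge1$ has $b_j=MQ^j$ children. It is joined to each by an edge of capacity $w_j=Q^{j(j-1)/2}$, and it absorbs up to $w_j$ units.

Let $N=|V_0|$. Since $w_{j+1}=Q^jw_j$, the total capacity of the level-$j$ edges and the total absorption of layer $j$ are

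$$C_j=\frac N{M^{j-1}},\qquad\Gamma_j=\frac{C_j}{b_j}=\frac N{(MQ)^j}.\tag{9}$$

**Lemma 8:** Fix $K$, $M$ and $\rho$. Suppose the flow function of $T(K,M,Q)$ has a $\rho$-cover for all large $Q$. Then $\rho\ge K$. If $M\ge2$, then also $\rho\ge(1-1/M)^K\Lambda_K/2$.

*Proof:* All asymptotic notation refers to $Q\to\infty$. Let $V_u$ be the set of leaves below a node $u$, with $V_u=\{u\}$ for a leaf. Let $\nu_i(e)$ count the nodes $u$ of layer $i-1$ for which $V_u$ meets $e$. Sort the cliques by size, and define the share of level $i$ used by class $j$:
$$\mathcal C_j=\{e:Q^{j-1/2}<|e|\le Q^{j+1/2}\},\qquad s_{ij}=\frac1{C_i}\sum_{e\in\mathcal C_j}\mu_e\nu_i(e)\qquad(1\le i,j\le K).$$

*Step 1: the classes share each level.* For $u$ in layer $i-1$, flow from $V_u$ is either absorbed in the subtree of $u$ or crosses the edge above $u$. Hence
$$\sum_ug(V_u)\le C_i+\sum_{k<i}\Gamma_k=(1+o(1))C_i.$$
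Applying (8) with $k=\sqrt Q$ to each $V_u$ gives

$$\sum_js_{ij}\le1+o(1).\tag{10}$$

*Step 2: a test set for layer $j$.* Define random sets $B_u\subseteq V_u$ recursively. For a leaf, $B_u=\{u\}$. Otherwise, select each child $v$ independently with probability $1/M$, and take the union of independent sets $B_v$ over the selected children. Now fix $j$. Let every node of layer $j$ choose one child $u$ uniformly, and let $B$ be the union of the resulting sets $B_u$.

For $u$ in layer $i-1$, let $F_i$ be the largest flow that $B_u$ can send across the edge above $u$. Then $F_1=w_1$, and $F_{i+1}$ is distributed as $\min(w_{i+1},Z)$. Here $Z$ is a sum of $b_i$ independent terms, each a copy of $F_i$ with probability $1/M$ and zero otherwise. We have
$$\mathbb EZ=Q^i\,\mathbb EF_i\le w_{i+1},\qquad\operatorname{Var}Z\le Q^iw_i^2=Q^{-i}w_{i+1}^2.$$
It follows that $\mathbb EF_{i+1}/w_{i+1}\ge\mathbb EF_i/w_i-Q^{-i/2}$. Each node of layer $j$ can absorb all the flow from its chosen child, so

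$$\mathbb Eg(B)\ge(1-o(1))\Gamma_j.\tag{11}$$

*Step 3: only class $j$ contributes to this test.* We have $\sum_e\mu_e|e|=\sum_vh(\{v\})\le2N$. The cliques with $|e|>Q^{j+1/2}$ therefore have total weight at most $2NQ^{-j-1/2}=o(\Gamma_j)$.

For the small cliques, put $\delta=Q^{1/2-j}$. Select each node $u$ of layer $j-1$ independently with probability $\delta$, and let $A$ be the union of the selected sets $V_u$. Counting the absorption reachable from $A$ gives
$$\mathbb Eg(A)\le\delta\sum_{k<j}\Gamma_k+\sum_{k\ge j}\Gamma_k=O(\delta NQ^{-1/2}).$$
A clique with $|e|\le1/\delta$ meets $A$ with probability $1-(1-\delta)^{\nu_j(e)}\ge\delta\nu_j(e)/2$. Since $h\le2g$,
$$\sum_{|e|\le1/\delta}\mu_e\nu_j(e)=O(NQ^{-1/2}).$$
Any clique meets $B$ with probability at most $\nu_j(e)/b_j$. The small cliques therefore also contribute $o(\Gamma_j)$ to $\mathbb Eh(B)$.

For $i\le j$, define
$$t_i=\frac1{C_i}\sum_{e\in\mathcal C_j}\mu_e\sum_{u\text{ in layer }i-1}\Pr(B_u\cap e\ne\emptyset).$$
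Then $t_1=s_{1j}$ and $t_i\le s_{ij}$. Class $j$ contributes at most $C_jt_j/b_j=\Gamma_jt_j$ to $\mathbb Eh(B)$. Comparing with (11), and using $h\ge g/\rho$, we obtain

$$t_j\ge1/\rho-o(1).\tag{12}$$

*Step 4: the loss at each level.* For $e\in\mathcal C_j$ and $u$ in layer $i$, where $1\le i<j$, let
$$z_{eu}=\frac1M\sum_{v\text{ child of }u}\Pr(B_v\cap e\ne\emptyset).$$
By (9), $\sum_{e,u}\mu_ez_{eu}=C_{i+1}t_i$. A union bound gives $\Pr(B_u\cap e\ne\emptyset)\le z_{eu}$, and hence $t_{i+1}\le t_i$. In particular, all $t_i$ and $s_{ij}$ with $i\le j$ are positive for large $Q$, and $s_{1j}\ge1/\rho-o(1)$. Summing over $j$ and using (10) proves $\rho\ge K$.

Now let $M\ge2$ and $\beta=M/(M-1)$. For $0\le y\le1/M$ we have $1-y\ge\exp(-\beta y)$, so independence gives
$$\Pr(B_u\cap e\ne\emptyset)\le1-\exp(-\beta z_{eu}).$$
The pairs $(e,u)$ for which $e$ meets $V_u$ have total $\mu$-weight $C_{i+1}s_{i+1,j}$. Jensen's inequality over these pairs yields
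$$t_{i+1}\le s_{i+1,j}\big(1-\exp(-\beta t_i/s_{i+1,j})\big).$$
By (3), $1/t_{i+1}\ge1/(\beta t_i)+1/(2s_{i+1,j})$. Iterating, and using (12), we find for every $j$ that

$$\rho+o(1)\ge\frac{\beta^{-K}}2\sum_{i\le j}\frac1{s_{ij}}.\tag{13}$$

Finally, let $a$ be a unit eigenvector of $(\min(j,k))_{j,k\le K}$ for $\Lambda_K$. Cauchy–Schwarz and (10) give
$$\sum_ja_j^2\sum_{i\le j}\frac1{s_{ij}}=\sum_i\sum_{j\ge i}\frac{a_j^2}{s_{ij}}\ge(1-o(1))\sum_i\Big(\sum_{j\ge i}a_j\Big)^2=(1-o(1))\Lambda_K.$$
Averaging (13) with weights $a_j^2$ proves the second claim. □

*Proof of the lower bounds in Theorem 1:* Take $T(d,M,Q)$ with $M\ge5$. Give each node of layer 1 a further $b_1$ inactive pixels of weight 1, and set $\gamma_c=w_j$ in layer $j$. There we have $W_c\ge Mw_{j+1}$, while the left side of (2) is at most $2w_{j+1}$. This defines a pure field with the flow function of $T(d,M,Q)$.

By Lemmas 7 and 8, every $\rho>\rho(d,1)$ satisfies $\rho\ge d$ and $\rho\ge(1-1/M)^d\Lambda_d/2$. Letting $M\to\infty$ gives $\rho(d,1)\ge\max(d,\Lambda_d/2)$. Now apply (4). □

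### 5.3 Graph Construction for Overlapping Segments

Consider a bipartite graph between $V_0$ and a set of sinks $c$ with capacities $\gamma_c$. Its *assignment function* is the largest amount absorbed when each $v\in S$ distributes at most one unit among its neighbours.

**Lemma 9:** Let $d\ge2$. Suppose every $v\in V_0$ has degree at most $r^{d-1}$, and every sink $c$ has degree greater than $2\gamma_c$. Then the assignment function is the flow function of a pure field with depth $d$, overlap $r$ and $(3r)^{d-1}|V_0|$ pixels.

*Proof:* Give each $v$ a segment of its own in layer 1. It has $(3r)^{d-1}$ pixels of weight 1, of which only $v$ is active. Give every variable in layers $1,\dots,d-2$ exactly $r$ new parents, each with no other child.

There are now $r^{d-2}$ variables above $v$ in layer $d-1$. Let layer $d$ consist of the sinks. Make each neighbour of $v$ a parent of one of these variables, with at most $r$ parents per variable.

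For $j\ge2$, give level-$j$ edges weight $(3r)^{d-j}$, and set $\gamma_c=0$ below layer $d$. Below layer $d$, the left side of (2) is at most $W_c/3$. In layer $d$, (2) is the assumption on degrees. Finally, the edge above $v$ limits its supply to one unit. Every higher edge has capacity at least one and carries flow from only one active pixel. □

*Proof of the lower bound in Theorem 2:* Let $K=r^{d-1}$ and $Q\ge3$. In $T(K,1,Q)$, the capacity of each edge equals the number of leaves below it. Its flow function is therefore the assignment function of the graph joining each leaf to its $K$ ancestors. An ancestor in layer $j$ has degree $Q^jw_j>2w_j$, so Lemma 9 applies. By Lemmas 7 and 8, every $\rho>\rho(d,r)$ is at least $K$. □

### 5.4 A Polynomial Gap with Three Levels

The preceding construction uses very many pixels. The next uses a number polynomial in the overlap.

*Proof of Theorem 3:* Let $q=2^{14}$, and let $m$ be a positive multiple of 12. The sinks are the points of $\{1,\dots,q\}^m$, each with capacity 1. The set $V_0$ consists of the *boxes* $v=v_1\times\dots\times v_m$, where each $v_k$ is a two-element subset of $\{1,\dots,q\}$. A box is adjacent to the $2^m$ points it contains. Lemma 9, with $d=2$ and $r=2^m$, gives a field $E$ on
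$$n=3\cdot2^m\binom q2^m<3\cdot2^{28m}$$
pixels.

Let $\rho>\rho(E)$, and let $\mu$ be a $\rho$-cover. Applying $h\le2g$ to $V_0$ and to singletons gives

$$\sum_e\mu_e\le2q^m,\qquad\sum_e\mu_e|e|\le2\binom q2^m.\tag{14}$$

Let $B_t$ be the set of boxes containing the point $t$. Assigning each of them to its corner opposite $t$ shows that $g(B_t)=(q-1)^m$. Let $\sigma(e)$ be the fraction of points lying in some box of $e$. Averaging $h(B_t)\ge g(B_t)/\rho$ over $t$ gives

$$\frac{(q-1)^m}\rho\le\sum_e\mu_e\sigma(e).\tag{15}$$

Call two boxes *close* if $\sum_k|v_k\cap v'_k|\ge3m/4$. Call $e$ *spread* if it contains $J=2^{5m/4}$ boxes, no two of which are close.

*Spread cliques have little weight.* Choose $U_1,\dots,U_m\subseteq\{1,\dots,q\}$ uniformly and independently, and let $A$ be the set of boxes inside $\prod_kU_k$. Then $\mathbb Eg(A)\le(q/2)^m$. A given box lies in $A$ with probability $2^{-2m}$. Two boxes that are not close both lie in $A$ with probability at most $2^{-13m/4}$. By inclusion–exclusion, a spread clique meets $A$ with probability at least
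$$J2^{-2m}-\tfrac12J^22^{-13m/4}=\tfrac12\,2^{-3m/4}.$$
Since $h\le2g$, the spread cliques have total weight at most $4\cdot2^{-m/4}q^m$.

*The other cliques cover few points.* Suppose $e$ is not spread. Choose a maximal set of its boxes, no two of which are close, and call them *centres*. There are fewer than $J$ centres, and every box of $e$ is close to one of them.

Say that a point $t$ is *near* a centre $u$ if $t_k\in u_k$ for at least $m/6$ coordinates $k$. The entropy bound gives $\binom m{m/6}\le2^{2m/3}$. The fraction of points near some centre is therefore at most
$$J\binom m{m/6}\Big(\frac2q\Big)^{m/6}\le2^{(5/4+2/3-13/6)m}=2^{-m/4}.$$

Now let $v$ be close to the centre $u$, let $t$ be a uniform point of $v$, and let $X$ count the coordinates with $t_k\in u_k$. Coordinate $k$ contributes a factor $1$, $5/8$ or $1/4$ to $\mathbb E4^{-X}$, according as $|v_k\cap u_k|$ is 0, 1 or 2. Since $(5/8)^3\le1/4\le(5/8)^2$,
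$$\Pr(X<m/6)\le4^{m/6}(5/8)^{3m/4}\le2^{-m/6}.$$
Thus at most a fraction $2^{-m/6}$ of each box of $e$ is near no centre, and
$$\sigma(e)\le2^{-m/4}+2^{-m/6}(2/q)^m|e|.$$

Combining the two cases with (14), and using $q/(q-1)\le2^{1/12}$, we obtain
$$\sum_e\mu_e\sigma(e)\le6\cdot2^{-m/4}q^m+2\cdot2^{-m/6}(q-1)^m\le8\cdot2^{-m/6}(q-1)^m.$$
By (15), $\rho\ge2^{m/6}/8\ge n^{1/168}/9$. □

Here $g$ is the rank function of a transversal matroid, and the proof uses only $g/\rho\le h\le2g$. It therefore also shows that such rank functions can be polynomially far from every coverage function.

## 6 Conclusion

We have measured what a hierarchy adds to flat higher-order potentials, for consistent fields with label-independent weights and no edges within auxiliary layers. In the worst case the gain grows as $2d^2/\pi^2$ for segmentation trees, and as $r^{d-1}$ when segments may have $r\ge2$ parents. Expressive power therefore does not saturate at any depth, although these bounds say nothing about which energies are useful for natural images.

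Our upper bounds do not control the number of flat cliques, and we have not tried to optimise the exponent in Theorem 3. It also remains to find the leading constant of $\rho(d,r)$ for fixed $r\ge2$.
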